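# On the complexity of Lipschitz stability in multicriteria linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear problems with $k$ criteria, the componentwise order, and a bounded feasible set with a Slater point, under perturbations of all data. We characterize five Lipschitz properties of the solution set and of the set of efficient points, and find the complexity of each property for every $k$. For the solution set, Lipschitz continuity around the data, lower Lipschitz continuity, upper Lipschitz continuity and calmness at a given solution are coNP-complete from 1, 2, 3 and 4 criteria on, respectively. Below these thresholds they are decidable in polynomial time. The distance from the criteria matrix to instability equals a sharpness constant. For fixed $k\ge2$ and normalized data, stability can be tested at accuracy $\varepsilon$ in time $\varepsilon^{-(k-1)/2}$ for solutions and $\varepsilon^{-(k-2)/2}$ for efficient points, up to polynomial factors. Under the Strong Exponential Time Hypothesis these exponents are optimal.

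**Keywords:** multicriteria linear problems, sharp solutions, Lipschitz stability, distance to instability, computational complexity

## 1 Introduction

Let $C$ be a $k\times n$ matrix with rows $c_1,\dots,c_k$, let $G$ be an $m\times n$ matrix, $b\in R^m$ and $\mathcal K=R^k_+$. We consider the problem

$$(LMP)\qquad \begin{array}{c}\mathcal K-\min\ Cx\\ \text{subject to } x\in A=\{x\in R^n:\ Gx\le b\}.\end{array}$$

A point $x\in A$ is a *solution* if no $z\in A$ satisfies $Cz\le Cx$, $Cz\neq Cx$. It is a *weak solution* if no $z\in A$ satisfies $Cz<Cx$. Inequalities between vectors are componentwise. We write $S$ and $WS$ for the sets of solutions and weak solutions, $E=C(S)$ for the set of efficient points, and $WE=C(WS)$.

**Throughout the paper $A$ is bounded and $G\hat x<b$ for some $\hat x$.** Vectors carry the maximum norm unless stated otherwise, and matrices carry the operator norm. By $H$ we denote the Hausdorff distance, and continuity of set-valued mappings refers to $H$.

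All the data $d=(C,G,b)$ may be perturbed. This gives mappings $d\mapsto S(d)$ and $d\mapsto E(d)$ near the nominal data $d_0$. Let $\Gamma$ be one of them and let $y_0\in\Gamma(d_0)$. We use the five properties which appear in [1]. Each asks for a constant $L$ that works for all $d,d'$ near $d_0$. The mapping $\Gamma$ is

- *lower Lipschitz at $(d_0,y_0)$* if $\operatorname{dist}(y_0,\Gamma(d))\le L\|d-d_0\|$;
- *lower Lipschitz at $d_0$* if this holds uniformly in $y_0\in\Gamma(d_0)$;
- *upper Lipschitz at $d_0$* if $\operatorname{dist}(y,\Gamma(d_0))\le L\|d-d_0\|$ for all $y\in\Gamma(d)$;
- *calm at $(d_0,y_0)$* if this holds for all $y\in\Gamma(d)$ in a fixed neighbourhood of $y_0$;
- *Lipschitz around $d_0$* if $H(\Gamma(d),\Gamma(d'))\le L\|d-d'\|$.

Bednarczuk [1] derived such properties from uniform sharpness of solutions. For linear problems, Theorems 5.1 and 5.2 of [1] assert lower and upper Lipschitz continuity whenever the feasible polyhedron moves in a Lipschitz way and efficient points exist. A further hypothesis is needed, as the family $A(u)=\operatorname{conv}\{0,(-u,1,0)\}$ shows. With criteria $x_1,x_2$ we have $E(0)=\{0\}$, but $(-u,1)\in E(u)$ for $u>0$. With the single criterion $x_1$ we have $0\in S(0)$, but $S(u)=\{(-u,1,0)\}$ for $u>0$.

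We determine which linear problems are stable and how hard it is to recognize them. Section 2 introduces a signed sharpness constant. In Section 3 we use it to characterize the five properties and to compute the distance to instability. In Section 4 we construct linear problems whose stability encodes unsatisfiability of a formula. The main results are in the last two sections. Section 5 gives the exact number of criteria at which each property becomes coNP-complete, if it ever does. Section 6 gives algorithms for testing stability at a prescribed accuracy, and shows that their exponents are optimal under the Strong Exponential Time Hypothesis.

## 2 Sharp solutions and critical index sets

Put $e=(1,\dots,1)^T$, $\Delta=\{\lambda\in R^k_+:\ e^T\lambda=1\}$ and

$$\mu(v)=\max_i\,\langle c_i,v\rangle .$$

Recall that $x\in WS$ if and only if $x$ minimizes $\lambda^TC$ on $A$ for some $\lambda\in\Delta$. Moreover, $x\in S$ if and only if this holds for some $\lambda>0$, see [14]. Hence $S$ and $WS$ are unions of faces of $A$ and are closed. By compactness, for each $x\in A$ there is $z\in S$ with $Cz\le Cx$.

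Let $I(x)$ be the set of constraints active at $x\in A$. We call an index set $J$ *admissible* if $J\subset I(x)$ for some $x\in A$. The corresponding rows of $G$ form the matrix $G_J$.

**Definition 2.1** *For an admissible $J$ put*

$$\sigma_J=\min\{\mu(v):\ G_Jv\le0,\ \|v\|=1\},$$

$$\Lambda(J)=\{\lambda\in\Delta:\ C^T\lambda+G_J^Ty=0\ \text{ for some } y\ge0\}.$$

*We say that $J$ is* critical *if $\sigma_J=0$. The* signed sharpness *at $x\in A$ is $\sigma(x)=\sigma_{I(x)}$.*

The function $\sigma$ takes finitely many values. When positive, it is the constant of sharpness in the strict form of [15], which is discussed after Definition 2.2 of [1]. When negative, it is the rate of steepest common descent, see [10].

We also need the functions

$$g_\lambda(x)=\lambda^TCx-\min_{z\in A}\lambda^TCz,\qquad \varphi(x)=-\min_{z\in A}\mu(z-x)=\min_{\lambda\in\Delta}g_\lambda(x).$$

The last equality is the minimax theorem. The function $\varphi$ is continuous and nonnegative on $A$, and it vanishes exactly on $WS$. Part (iii) below is an error bound of the type proved by Deng and Yang [6].

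**Proposition 2.1**

*(i) $\sigma_J\ge0$ if and only if $\Lambda(J)\ne\emptyset$. Moreover, $x\in WS$ if and only if $\sigma(x)\ge0$.*

*(ii) $\sigma(x)$ is the largest $\tau$ such that $\mu(z-x)\ge\tau\|z-x\|$ for all $z\in A$. It is positive if and only if $x\in S$ and no other feasible point has the value $Cx$.*

*(iii) There is $\tau>0$ such that $\tau\operatorname{dist}(x,WS)\le\varphi(x)$ for all $x\in A$.*

*(iv) There is $\tau>0$ such that $\mu(z-x)\ge\tau\|C(z-x)\|$ for all $x\in S$, $z\in A$.*

**Proof.** The inequality $\sigma_J\ge0$ says that the cone $\{Cv: G_Jv\le0\}$ misses $-\operatorname{int}\mathcal K$. By separation and the Farkas lemma, this means that $\Lambda(J)\neq\emptyset$. The rest of (i) and (ii) follows because $\{v:G_{I(x)}v\le0\}$ is the cone generated by $A-x$.

(iii) Choose $\tau>0$ with $\sigma<-\tau$ on $A\setminus WS$. Let $z$ minimize $\mu(z-x)+\tau\|z-x\|$ on $A$. By subadditivity, $\mu(z'-z)+\tau\|z'-z\|\ge0$ for all $z'\in A$. Thus $\sigma(z)\ge-\tau$, and so $z\in WS$. Comparing $z$ with $x$ gives $\tau\|z-x\|\le-\mu(z-x)\le\varphi(x)$.

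(iv) Since $A$ has finitely many faces, there is $\tau\in(0,1]$ such that every $x\in S$ minimizes $\lambda^TC$ for some $\lambda\in\Delta$ with $\lambda\ge\tau e$. For $y=C(z-x)$ we have $\lambda^Ty\ge0$. Hence $\max_jy_j\ge0$, and each negative $y_i$ satisfies $\tau|y_i|\le\sum_{j\ne i}\lambda_jy_j\le\max_jy_j$. ■

The next quantities are uniform versions of the well-posedness condition (C1) of [1].

**Definition 2.2** *For $\varepsilon\ge0$, the* moduli of well-posedness *$\omega_S(\varepsilon)$ and $\omega_E(\varepsilon)$ are the maxima of $\|z-x\|$ and $\|C(z-x)\|$, respectively, over all $x,z\in A$ with*

$$\varphi(x)\le\varepsilon,\qquad \mu(z-x)\le\varepsilon .$$

*For $\Gamma\in\{S,E\}$, the* jump *of $\Gamma$ is $j_\Gamma=\limsup_{d\to d_0}H(\Gamma(d),\Gamma(d_0))$.*

Consider a second problem, with a matrix $C'$, a nonempty compact feasible set $A'$, solutions $S'$ and efficient points $E'$. We call $x\in A$ and $x'\in A'$ *partners* if $\|x-x'\|\le\varepsilon$ and $\|Cx-C'x'\|\le\varepsilon$. The problems are *$\varepsilon$-close* if every point of $A$ and every point of $A'$ has a partner.

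**Proposition 2.2** *For $\varepsilon$-close problems the following hold.*

*(i) If $x$ is a partner of a weak solution of the second problem, then $\varphi(x)\le2\varepsilon$.*

*(ii) For every $x\in A$ there is $z'\in S'$ with a partner $z$ such that $\mu(z-x)\le2\varepsilon$.*

*(iii) $H(S,S')\le\varepsilon+\omega_S(2\varepsilon)$ and $H(E,E')\le\varepsilon+\omega_E(2\varepsilon)$.*

*Moreover, all data $d,d'$ near $d_0$ satisfy the standing assumption, and the corresponding problems are $L_0\|d-d'\|$-close for a fixed $L_0$.*

**Proof.** (i) If $Cz<Cx-2\varepsilon e$ for some $z\in A$, then the partners satisfy $C'z'<C'x'$.

(ii) Take a partner $x'$ of $x$, a point $z'\in S'$ with $C'z'\le C'x'$, and a partner $z$ of $z'$.

(iii) For $x\in S$ apply (ii) and note that $\varphi(x)=0$. For $x'\in S'$ take a partner $x$ and a point $z\in S$ with $Cz\le Cx$, and apply (i).

For the last assertion, note that $Gv\le0$ implies $v=0$. Hence the feasible sets are uniformly bounded for data near $d_0$. The point $\hat x$ satisfies all their constraints with a fixed positive slack. A point feasible for $d$ violates the constraints of $d'$ by $O(\|d-d'\|)$. Moving it a fraction $O(\|d-d'\|)$ of the way to $\hat x$ makes it feasible for $d'$. ■

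By compactness, $\omega_\Gamma(\varepsilon)\to\omega_\Gamma(0)$ as $\varepsilon\to0^+$. Therefore

$$j_\Gamma\le\omega_\Gamma(0)\le\omega_\Gamma(\varepsilon)\qquad\text{for }\Gamma\in\{S,E\},\ \varepsilon\ge0. \tag{1}$$

## 3 Lipschitz continuities of solutions and efficient points

For one criterion, stability under perturbations of all data was characterized by Robinson [19]. For several criteria and perturbations of $b$ alone, see [4]. The role of the equality $E=WE$ in qualitative stability is classical, see [20]. The conditions in (ii) and (iv) below also have counterparts for integer problems [9]. Part (i) is essentially the assertion on $E$ in Theorem 5.1 of [1].

**Theorem 3.1** *Let $x_0\in S$.*

*(i) $E$ is lower Lipschitz at $d_0$.*

*(ii) $S$ is lower Lipschitz at $(d_0,x_0)$ if and only if $\sigma(x_0)>0$. It is lower Lipschitz at $d_0$ if and only if $\sigma>0$ on $S$.*

*(iii) Calmness of $S$ at $(d_0,x_0)$ and calmness of $E$ at $(d_0,Cx_0)$ are each equivalent to the coincidence of $S$ and $WS$ near $x_0$.*

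*(iv) Upper Lipschitz continuity at $d_0$, of $S$ as well as of $E$, is equivalent to $S=WS$.*

*Moreover, $S$ is continuous at $d_0$ if and only if $\sigma$ has no zero on $A$, and $E$ is continuous at $d_0$ if and only if $S=WS$.*

**Proof.** Proposition 2.2(ii) and Proposition 2.1(iv) give (i). With Proposition 2.1(ii) instead, they give sufficiency in (ii). The constant is uniform because $\sigma$ takes finitely many values.

Suppose that $\sigma(x_0)=0$. Take $v\neq0$ with $G_{I(x_0)}v\le0$ and $Cv\le0$. For $u>0$ the matrix $C'=C-u\,ev^T$ satisfies $C'v<0$. All feasible $x$ in a fixed neighbourhood of $x_0$ have $I(x)\subset I(x_0)$, so none of them is a solution for $C'$. This proves necessity in (ii) and shows that $S$ is discontinuous at $d_0$.

By Propositions 2.2(i) and 2.1(iii), the sets $S(d)$ and $E(d)$ lie within $O(\|d-d_0\|)$ of $WS$ and $WE$, respectively. Conversely, let $x\in WS$ minimize $\lambda^TC$, where $\lambda\in\Delta$. Take $\lambda'\in\Delta$, $\lambda'>0$, close to $\lambda$, and put

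$$C'=C+e(\lambda-\lambda')^TC. \tag{2}$$

Then $\lambda'^TC'=\lambda^TC$. Thus $x$ is a solution for matrices $C'$ arbitrarily close to $C$.

Since $S$ and $E$ are closed, these two facts prove (iv), and they show that both mappings are discontinuous when $S\ne WS$. They also show that $S$ is calm exactly when $S=WS$ near $x_0$, and that $E$ is calm exactly when $E=WE$ near $Cx_0$. These two local conditions are equivalent. Indeed, $C$ is continuous, and by Hoffman's bound [12] every point of $C(A)$ near $Cx_0$ is the image of a point of $A$ near $x_0$. This proves (iii).

Finally, $\sigma$ has no zero if and only if $S=WS$ and $\sigma>0$ on $S$. The last assertion follows. ■

We now show that uniform sharpness of nearby problems, the type of hypothesis used in Section 4 of [1], is also necessary for Lipschitz continuity around $d_0$. For $k=1$, condition (c) is the condition of Nürnberger type known from [3].

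**Theorem 3.2** *The following are equivalent:*

*(a) $S$ is Lipschitz around $d_0$;*

*(b) $S$ is continuous at every $d$ near $d_0$;*

*(c) no admissible index set of the nominal problem is critical;*

*(d) there is $\tau>0$ such that, in every problem with data near $d_0$, $\mu(z-x)\ge\tau\|z-x\|$ for all weak solutions $x$ and all feasible $z$.*

*The same holds for $E$, with $\|C(z-x)\|$ in place of $\|z-x\|$ in (d), and with (c) replaced by*

*(c′) for every critical $J$, all $\lambda\in\Lambda(J)$ are strictly positive.*

**Proof.** In both cases (a) clearly implies (b), and (d) implies (a) by Proposition 2.2(ii).

Let $J\subset I(x)$ be critical. Increase slightly all $b_j$ with $j\notin J$. In the new problem $I(x)=J$ and $\sigma(x)=0$, so $S$ is discontinuous at the new data by Theorem 3.1. Thus (b) implies (c).

Suppose in addition that $\lambda\in\Lambda(J)$ has $\lambda_i=0$. Take $v\ne0$ with $G_Jv\le0$, $Cv\le0$, and also replace $c_i$ by $c_i-uv$ with a small $u>0$. We still have $\lambda\in\Lambda(J)$, so $x$ is a weak solution. A small step in the direction $v$ shows that it is not a solution. Hence $E$ is discontinuous at these data, and (b) for $E$ implies (c′).

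Suppose that (d) fails, in either version. Then there are data $d_r\to d_0$, weak solutions $x_r$, and unit feasible directions $v_r$ at $x_r$ such that

$$\limsup_r\ \max_i\,(C_rv_r)_i\le0 .$$

Passing to a subsequence, assume that $x_r\to x$, $v_r\to v$, and that the active set $J$ at $x_r$ does not depend on $r$. Then $x\in A$, $J\subset I(x)$, $G_Jv\le0$ and $Cv\le0$. Take $\lambda_r\in\Delta$ and $y_r\ge0$ with $C_r^T\lambda_r+(G_r)_J^Ty_r=0$. The identity

$$y_r^T(b_r-G_r\hat x)_J=\lambda_r^TC_r(\hat x-x_r)$$

shows that $(y_r)$ is bounded. So we may assume that $\lambda_r\to\lambda\in\Lambda(J)$. Hence $J$ is critical and (c) fails.

In the version for $E$ the sequences can be chosen with $0\le\max_i(C_rv_r)_i<\|C_rv_r\|/r$. A subsequence of $C_rv_r/\|C_rv_r\|$ then converges to some $w\le0$, $w\ne0$. Since $\lambda_r^TC_rv_r\ge0$, we get $\lambda^Tw\ge0$. Thus $\lambda$ has a zero coordinate and (c′) fails. ■

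Define the *distance to instability* by

$$\rho=\inf\{\|C'-C\|:\ S\text{ is not continuous at }(C',G,b)\}.$$

For $k=1$ this is the distance to non-uniqueness, see [11]. Stability radii of integer multicriteria problems are surveyed in [9].

**Theorem 3.3** *We have $\rho=\min_{x\in A}|\sigma(x)|$. The infimum is attained by adding the same linear function to all criteria.*

**Proof.** Replacing $C$ by $C'$ changes each $\sigma(x)$ by at most $\|C'-C\|$. By Theorem 3.1, $\rho\ge\min|\sigma|$.

Fix $x\in A$. If $\sigma(x)\ge0$, let $v$ attain the minimum which defines $\sigma(x)$. Choose $a$ with $\|a\|_1=\sigma(x)$ and $\langle a,v\rangle=-\sigma(x)$. For $C'=C+ea^T$ the signed sharpness at $x$ is at most $0$.

If $\sigma(x)<0$, then $\mu(v)\ge-|\sigma(x)|\,\|v\|$ on the cone of feasible directions at $x$. By the sandwich theorem there is $a$ with $\|a\|_1\le|\sigma(x)|$ such that $\mu(v)+\langle a,v\rangle\ge0$ on this cone. For $C'=C+ea^T$ the signed sharpness at $x$ is at least $0$.

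In both cases $\|C'-C\|\le|\sigma(x)|$, so the new signed sharpness at $x$ equals $0$. ■

**Remark 3.1** The sufficiency parts of Theorem 3.1 use only $\varepsilon$-closeness. So they apply to the model of [1], with $C$ fixed and any Lipschitz family of polytopes $A(u)$, $A(0)=A$. The perturbations used for necessity can be taken in the form $C+u\,ea^T$ with $a$ fixed. If $Cv_0=e$ for some $v_0$, they are reproduced by $A(u)=(I+uv_0a^T)A$. In that case (ii) and (iv) give the exact conditions under which the conclusions of Theorems 5.1 and 5.2 of [1] hold for all such families.

## 4 Linear problems which encode satisfiability

Exponentially many discrete choices can be encoded along one scalar parameter of a linear or quadratic program, see [7, 17, 18, 21]. We do this with iterates of the tent map, weighted by approximately $4^{-i}$ as in Yarotsky's approximation of the square [22]. This rate of decay will give the optimal exponents in Section 6.

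We call a problem *normalized* if $A\subset[-1,1]^n$ and all entries of $C$ lie in $[-1,1]$.

Fix $p\ge1$. Let $\Phi$ be a formula in conjunctive normal form with $N\ge2$ variables and $M\ge1$ nonempty clauses. Put $\ell=\lceil\log_2N\rceil+1$. Let $q$ be the least integer for which there are at least $N$ pairs $(j,i)$ with

$$1\le j\le p,\qquad 1\le i<q,\qquad \ell\nmid i .$$

Label the variables of $\Phi$ by distinct such pairs. Note that $q=(1+o(1))N/p$. Put

$$\delta=2^{-\ell-1},\qquad \theta=\frac1{8q},\qquad \beta=\frac14-\theta,\qquad \gamma=\frac{\theta\beta^q}{M},\qquad D=6p .$$

Then $\delta\ge1/(8N)$ and $\beta^q\ge4^{-q}/2$. Fix also a number $s\in\{\theta\gamma,\theta\}$.

The decision vector is $x=(t,\xi,u,w)$, where $t\in R^p$ and $u,w\in R$. The vector $\xi$ has coordinates $\xi_{ji}$ for $1\le j\le p$, $1\le i\le q$, one coordinate $\xi_\kappa$ for each clause $\kappa$, and a last coordinate $\xi_*$. Writing $\xi_{j0}$ for $t_j$, define $\Psi(t,\xi)$ by

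$$\Psi_{ji}=2\beta|\xi_{j,i-1}|-\beta^i,\qquad \Psi_\kappa=\gamma\max\{\pm\beta^{-i}\xi_{ji}\},\qquad \Psi_*=\tfrac14\max_\kappa(-\xi_\kappa).$$

The maximum in $\Psi_\kappa$ runs over the literals of $\kappa$, with the minus sign for negated variables. The feasible set is given by

$$-e\le t\le e,\qquad \Psi(t,\xi)\le\xi\le e,\qquad |w|\le u\le1,\qquad su\ge-\theta\xi_* . \tag{3}$$

Each coordinate of $\Psi$ is a maximum of affine functions, so (3) is a linear system of polynomial size. Its solutions lie in $[-1,1]^n$. The point $t=0$, $\xi=e/2$, $u=1/2$, $w=0$ satisfies it strictly. Put

$$c=e^T\xi+su,\qquad f_0=c-D\,e^Tt,\qquad f_j=c+Dt_j\quad(1\le j\le p),\qquad f_{p+1}=f_0+2u+w .$$

Let $(P_\Phi)$ have the $p+1$ criteria $f_0/D,\dots,f_p/D$. Let $(Q_\Phi)$ have in addition the criterion $f_{p+1}/D$. Both problems are normalized.

**Proposition 4.1**

*(i) If $\Phi$ is unsatisfiable, then in both problems $|\sigma|\ge s/D$ on $A$, and $\omega_S(\varepsilon)\le3D\varepsilon/s$ for all $\varepsilon\ge0$.*

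*(ii) Let $\Phi$ be satisfiable and put $\eta_0=\theta\gamma\delta/(4s)$. In $(P_\Phi)$, $\sigma$ vanishes at a solution and $j_S\ge\eta_0$. In $(Q_\Phi)$, $S\ne WS$ and $j_E\ge\eta_0/D$.*

**Proof.** *Step 1. Minimizing $e^T\xi$ evaluates $\Psi$.* The coefficients in each $\Psi_\kappa$ have absolute value at most $\theta/M$, and $2\beta+\theta=\frac12-\theta\ge\frac14$. Hence

$$\|\Psi(t,\xi)-\Psi(t',\xi')\|_1\le(\tfrac12-\theta)\|\xi-\xi'\|_1+\tfrac12\|t-t'\|_1 .$$

So $\Psi(t,\cdot)$ has a unique fixed point $\bar\xi(t)$, and

$$\|\bar\xi(t)-\bar\xi(t')\|_1\le\|t-t'\|_1. \tag{4}$$

Let $\xi\ge\Psi(t,\xi)$, and put $h=\xi-\bar\xi(t)$ and $r=\Psi(t,\xi)-\Psi(t,\bar\xi(t))$. Then $h-r\ge0$ and $\|r\|_1\le(\frac12-\theta)\|h\|_1$. Consequently

$$e^Th=\|h-r\|_1+e^Tr\ge\|h\|_1-2\|r\|_1\ge2\theta\|h\|_1. \tag{5}$$

*Step 2. The fixed point reads truth assignments.* For $t\in[-1,1]^p$ put $y_{j0}=t_j$ and $y_{ji}=2|y_{j,i-1}|-1$. These numbers lie in $[-1,1]$, and $\bar\xi_{ji}=\beta^iy_{ji}$. Hence $\bar\xi_*(t)=-\gamma\psi(t)/4$, where

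$$\psi(t)=\min_\kappa\ \max\{\pm y_{ji}:\ \text{literals of }\kappa\}.$$

If $\psi(t)>0$, the signs of the $y_{ji}$ give a satisfying assignment, zeros being assigned arbitrarily. So $\psi\le0$ when $\Phi$ is unsatisfiable.

Conversely, take a satisfying assignment. Choose signs $\epsilon_{ji}$, $0\le i<q$, which agree with it on the labelled pairs and equal $-1$ elsewhere. Put

$$y_{jq}=0,\qquad y_{ji}=\epsilon_{ji}(1+y_{j,i+1})/2,\qquad t_j=y_{j0}.$$

These numbers lie in $[-1,1]$ and satisfy the recursion above. For $i<q$,

$$1-y_{ji}\ge1-|y_{ji}|=(1-y_{j,i+1})/2 .$$

Also $1-y_{ji}\ge1$ when $\ell\mid i$ or $i=q$. It follows first that $1-y_{ji}\ge2^{1-\ell}$ for all $i$, and then that $1+y_{ji}\ge2^{-\ell}$ for all $i$. Therefore $|y_{ji}|\ge\delta$ for $i<q$, and $\psi(t)\ge\delta$.

*Step 3. The basic inequality.* Put

$$\bar u(t)=\frac{\max\{0,-\theta\bar\xi_*(t)\}}s\in[0,\tfrac14],\qquad \bar c(t)=e^T\bar\xi(t)+s\bar u(t),\qquad \chi(x)=c(x)-\bar c(t).$$

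The points $(t,\bar\xi(t),\bar u(t),w)$ with $|w|\le\bar u(t)$ are feasible and have $\chi=0$. Every feasible $x$ satisfies $su\ge s\bar u(t)-\theta\|\xi-\bar\xi(t)\|_1$, so $\chi(x)\ge0$ by (5). By (4), $|\bar c(t')-\bar c(t)|\le2\|t'-t\|_1$.

The $p+1$ numbers $t'_j-t_j$ and $-e^T(t'-t)$ have sum zero. Hence the largest of them is at least $\|t'-t\|_1/(2p)$. Since $D=6p$, we obtain

$$\max_{0\le j\le p}\big(f_j(x')-f_j(x)\big)\ge\chi(x')-\chi(x)+\|t'-t\|_1\qquad\text{for }x,x'\in A. \tag{6}$$

*Step 4. Proof of (i).* Now $\bar u=0$. Put $\bar x(t)=(t,\bar\xi(t),0,0)$. By (5) and the inequalities $s\le\theta$, $|w|\le u$, every feasible $x$ satisfies

$$f_j(x)-f_j(\bar x(t))\ge\chi(x)\ge s\|x-\bar x(t)\|,\qquad 0\le j\le p+1. \tag{7}$$

Thus, in both problems, $\chi\le D\varphi$, and $\sigma(x)\le-s/D$ whenever $x\ne\bar x(t)$. By (7), (4) and (6),

$$s\|x'-x\|\le\chi(x)+\chi(x')+\|t'-t\|_1\le D\mu(x'-x)+2\chi(x).$$

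For $x=\bar x(t)$ this gives $\sigma(x)\ge s/D$. Together with $\chi\le D\varphi$ it gives the bound on $\omega_S$.

*Step 5. Proof of (ii).* Let $t^*$ maximize $\bar u$ on $[-1,1]^p$, and put $\eta=\bar u(t^*)$. By Step 2, $\eta\ge\eta_0$. Put

$$x^\pm=(t^*,\bar\xi(t^*),\eta,\pm\eta).$$

By (6), a feasible $x'$ with $f_j(x')\le f_j(x^+)$ for $0\le j\le p$ has $t'=t^*$ and $\chi(x')=0$. It therefore has the same values of these criteria. So $x^+$ and $x^-$ are solutions to $(P_\Phi)$ with equal values, and $\sigma(x^+)=0$.

Add any positive multiple of $w$ to all criteria of $(P_\Phi)$. Every solution then has $w=-u\le0$, so its distance from $x^+$ is at least $\eta$. Hence $j_S\ge\eta$.

In $(Q_\Phi)$ the point $x^+$ is a weak solution. Every solution has $w=-u$, because decreasing $w$ improves the last criterion and leaves the others unchanged. Every solution also has $u\le\eta$, because otherwise $(t,\bar\xi(t),\bar u(t),-\bar u(t))$ dominates it. So $f_{p+1}-f_0\le\eta$ on $S$, whereas $(f_{p+1}-f_0)(x^+)=3\eta$. It follows that $\operatorname{dist}(Cx^+,E)\ge\eta/D$. The perturbation (2) now gives $j_E\ge\eta/D$. ■

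## 5 Complexity of the Lipschitz properties

The input consists of rational data $d_0$ satisfying the standing assumption. For a property at a point of the graph it also contains a rational $x_0\in S$, and the point is $(d_0,x_0)$ or $(d_0,Cx_0)$.

**Theorem 5.1** *The complexity of the five properties is given by the table below. An entry $k_0$ means that the property is decidable in polynomial time for $k<k_0$ and is coNP-complete for each fixed $k\ge k_0$.*

| Property | $S$ | $E$ |
|---|---|---|
| Lipschitz around $d_0$ | 1 | 2 |
| lower Lipschitz at $d_0$ | 2 | always holds |
| upper Lipschitz at $d_0$ | 3 | 3 |
| calm at a given point | 4 | 4 |
| lower Lipschitz at a given point | polynomial for all $k$ | always holds |

The entry 1 is essentially the hardness of detecting degeneracy in a linear program [5]. We include its short proof.

**Proof.** The entries "always holds" are Theorem 3.1(i).

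*Membership in coNP.* Whether $x\in WS$, whether $x\in S$, and whether $\sigma(x)>0$ depend only on $J=I(x)$. Given $J$, linear programming decides each of these questions. For instance, $\sigma_J>0$ means that $G_Jv\le0$, $Cv\le0$ has only the zero solution. Linear programming also decides whether $J$ is admissible, whether $J=I(x)$ for some $x\in A$, and whether $\Lambda(J)$ is nonempty or contains a vector with a zero coordinate.

By Theorems 3.1 and 3.2, the failure of each property is therefore certified by one index set. For calmness this is a set $J=I(x)\subset I(x_0)$ with $x\in WS\setminus S$. Indeed, the points of the segment $(x_0,x]$ then have the same active set and approach $x_0$.

*Polynomial cases.* The last row asks whether $\sigma(x_0)>0$, which we have just seen how to decide. For $k=1$, condition (c′) always holds, $S=WS$, and $S$ is lower Lipschitz exactly when it is a singleton.

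Every weight $\lambda\in\Delta$ for which a point of $WS\setminus S$ is optimal has a zero coordinate. So, for $k=2$, $S=WS$ if and only if each criterion is constant on the set of minimizers of the other. This is decided by linear programming.

Consider calmness for $k\le3$. Put

$$T=\{v:G_{I(x_0)}v\le0\},\qquad \Lambda_i=\{\lambda\in\Lambda(I(x_0)):\lambda_i=0\}.$$

We claim that calmness fails if and only if, for some $i$ and some $\lambda\in\Lambda_i$, the system

$$v,v'\in T,\qquad \lambda^TCv=0,\qquad Cv'\le Cv,\qquad e^TC(v-v')=1 \tag{8}$$

is solvable. If it is solvable, then for small $r>0$ the point $x_0+rv$ minimizes $\lambda^TC$ and is dominated by $x_0+rv'$. Conversely, let $x\in WS\setminus S$ satisfy $I(x)\subset I(x_0)$, and let $z$ dominate $x$. Any $\lambda\in\Lambda(I(x))$ belongs to some $\Lambda_i$, and a positive multiple of $(x-x_0,z-x_0)$ solves (8).

For $k\le3$ each $\Lambda_i$ is empty, a point or a segment, and its endpoints are found by linear programming. For $v\in T$ the function $\lambda\mapsto\lambda^TCv$ is nonnegative on $\Lambda_i$. If it vanishes somewhere on $\Lambda_i$, it vanishes at an endpoint. So it suffices to solve (8) for at most six weights.

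*Hardness.* Repeating a criterion does not change $S$, $WS$ or the numbers $\sigma_J$. Hence, in the second to fourth rows, it is enough to treat $k=k_0$.

For the first row, take a subset sum instance with positive integers $a_1,\dots,a_N$ and a target $0<a_0<\sum_{i\ge1} a_i$. Write $a(P)=\sum_{i\in P}a_i$. Consider

$$\min\ \sum_{i=1}^Nx_i-a_0t\quad\text{subject to}\quad x_i\ge0,\quad x_i\ge a_it,\quad x_i\le1,\quad t\ge-1 .$$

The origin is the only minimizer, so every critical $J$ consists of constraints active there. For each $i$ it must contain $x_i\ge0$ or $x_i\ge a_it$, since otherwise $\sigma_J<0$. For a set $J$ of this form, let $P'$ consist of those $i$ for which $J$ contains $x_i\ge a_it$. Let $P\subset P'$ consist of those $i$ for which $J$ does not contain $x_i\ge0$.

For fixed $t$, the minimum of the objective under the constraints in $J$ is attained at a single point. It equals $(a(P')-a_0)t$ for $t\ge0$ and $(a(P)-a_0)t$ for $t\le0$. So $J$ is critical exactly when $a(P)\le a_0\le a(P')$ with at least one equality. Such a $J$ exists if and only if some subset has sum $a_0$.

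Now take $k$ copies of the objective. By Theorem 3.2, $S$ is Lipschitz around $d_0$ exactly when no such subset exists. For $k\ge2$ the same holds for $E$, since $\Lambda(J)=\Delta$ for every critical $J$.

For the second and third rows take $p=1$ in Section 4. By Proposition 4.1 and Theorem 3.1, each of the following is equivalent to unsatisfiability of $\Phi$:

- $S$ is lower Lipschitz for the two-criteria problem $(P_\Phi)$;
- $S$ and $E$ are upper Lipschitz for the three-criteria problem $(Q_\Phi)$.

For the fourth row, start with a three-criteria problem. Compute $B$ such that $Cx+Be>0$ on $A$. In the variables $(y,r)$ consider

$$R^4_+-\min\ (Cy+rBe,\,-r)\quad\text{subject to}\quad Gy\le rb,\quad 0\le r\le1 .$$

The standing assumption holds, and the feasible points are $(rx,r)$ with $x\in A$, $0\le r\le1$. The origin is a solution, because the first criterion is positive at all other feasible points.

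Let $0<r<1$. If $(r'x',r')$ dominates $(rx,r)$, then $r'\ge r$ and $Cx'+Be\le(r/r')(Cx+Be)$, and so $x'$ dominates $x$. Likewise, strict domination of $(rx,r)$ gives strict domination of $x$. The converses follow by taking $r'=r$, or $r'$ slightly larger than $r$ in the strict case. Thus $(rx,r)$ is a solution, or a weak solution, exactly when $x$ is. By Theorem 3.1, the new problem is calm at the origin if and only if $S=WS$ in the original problem. ■

The difficulty persists when the stable instances are far from instability.

**Corollary 5.1** *For each fixed $k\ge2$ it is NP-hard to distinguish normalized problems with $\rho=0$ from normalized problems with $\rho\ge1/(48n)$. In particular, unless $P=NP$, no polynomial algorithm approximates $\rho$ within any multiplicative factor.*

**Proof.** Use $(P_\Phi)$ with $p=1$ and $s=\theta$, repeating a criterion if $k>2$. Here $s/D=1/(48q)\ge1/(48n)$. Apply Proposition 4.1 and Theorem 3.3. ■

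## 6 Testing stability at a given accuracy

In view of Theorem 5.1 we now ask for less. A test must detect large jumps, and it must accept problems whose modulus of well-posedness is small at a given accuracy. By (1), these two requirements are compatible.

**Definition 6.1** *Fix $k$ and $\Gamma\in\{S,E\}$. A* stability test *for $\Gamma$ is an algorithm which receives a normalized rational problem with $k$ criteria and rational numbers $\varepsilon,\eta\in(0,1]$. It accepts if $\omega_\Gamma(\varepsilon)<\eta$, rejects if $j_\Gamma\ge\eta$, and may give either answer otherwise. An algorithm has* exponent *$a\ge0$ if its running time is at most $\varepsilon^{-a}$ times a polynomial in the input length.*

The next proposition uses the projection argument of Dudley [8] and of Bronshtein and Ivanov [2].

**Proposition 6.1** *Fix $k$. Given a normalized problem and $\varepsilon\in(0,1]$, an algorithm with exponent $(k-1)/2$ computes a finite set $W\subset\Delta$, of weights of polynomial encoding length, such that*

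$$\min_{\lambda\in W}g_\lambda(x)\le\varphi(x)+\varepsilon\qquad\text{for all }x\in A .$$

**Proof.** Let $\pi$ be the Euclidean projection onto $U=C(A)+\mathcal K$. It is computable in polynomial time by convex quadratic programming [16]. Put

$$Z=\{y\in R^k:\ e^Ty=-kn-1,\ \|y\|\le4kn\}.$$

In the hyperplane $e^Ty=-kn-1$ take a rational grid such that every point of $Z$ is within Euclidean distance $\sqrt\varepsilon$ of a grid point. For fixed $k$, $O((n/\sqrt\varepsilon)^{k-1})$ points suffice.

For a grid point $y$ put $\nu=\pi(y)-y$. The point $\pi(y)$ minimizes $\nu^T(\cdot)$ on $U$, so $\nu\ge0$. Also $e^T\nu\ge1$, since $C(A)\subset[-n,n]^k$. Let $W$ consist of the weights $\nu/e^T\nu$.

Given $x\in A$, choose $\lambda\in\Delta$ with $g_\lambda(x)=\varphi(x)$, and put $\alpha=Cx-\varphi(x)e$. Then $\alpha\in U\cap[-n,n]^k$, and $\alpha$ minimizes $\lambda^T(\cdot)$ on $U$. Put $r=e^T\alpha+kn+1\ge1$. The point $y_0=\alpha-r\lambda$ lies in $Z$, and $\pi(y_0)=\alpha$.

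Take a grid point $y$ with $\|y-y_0\|_2\le\sqrt\varepsilon$. Both $\pi$ and $I-\pi$ are nonexpansive, and $\lambda^T(\alpha-\pi(y))\le0$. Hence

$$\nu^T(\alpha-\pi(y))\le(\nu-r\lambda)^T(\alpha-\pi(y))\le\varepsilon .$$

For $\lambda'=\nu/e^T\nu$ we get $g_{\lambda'}(x)=\varphi(x)+\lambda'^T(\alpha-\pi(y))\le\varphi(x)+\varepsilon$. ■

We use the Strong Exponential Time Hypothesis (SETH), which originates in [13], only through the following consequence. For no $a<1$ can satisfiability of formulas in conjunctive normal form with $N$ variables be decided in time $2^{aN}$ times a polynomial in their length.

**Theorem 6.1** *Fix $k\ge2$.*

*(i) There are stability tests with exponent $(k-1)/2$ for $S$ and with exponent $(k-2)/2$ for $E$. For normalized problems, a number between $\omega_S(\varepsilon)$ and $2\omega_S(\varepsilon)$ can also be computed with exponent $(k-1)/2$.*

*(ii) Under SETH, none of these three exponents can be lowered.*

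**Proof.** (i) Take $W$ from Proposition 6.1 and put

$$V_S(\varepsilon)=\max\{\|z-x\|:\ \lambda\in W,\ x,z\in A,\ g_\lambda(x)\le2\varepsilon,\ Cz\le Cx+\varepsilon e\}.$$

This number is found by solving $O(n)$ linear programs for each weight. By the property of $W$ and the inequality $\varphi\le g_\lambda$,

$$\omega_S(\varepsilon)\le V_S(\varepsilon)\le\omega_S(2\varepsilon).$$

By (1), accepting exactly when $V_S(\varepsilon/2)<\eta$ is a stability test for $S$.

Let $\lambda,x,z$ attain $V_S(\varepsilon)$, and let $x_\lambda$ minimize $\lambda^TC$ on $A$. The points $(x+x_\lambda)/2$ and $(z+x_\lambda)/2$ satisfy the constraints defining $\omega_S(\varepsilon)$. Hence $V_S(\varepsilon)\le2\omega_S(\varepsilon)$, which proves the assertion on approximation.

For $E$, apply Proposition 6.1 to each of the $k$ problems obtained by deleting one criterion. Give the deleted criterion the weight zero, and let $W'$ be the union of the resulting sets. This computation has exponent $(k-2)/2$. Put

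$$V_E=\max\{\|C(z-x)\|:\ \lambda\in W',\ x,z\in A,\ g_\lambda(x)\le\varepsilon,\ Cz\le Cx\}.$$

Clearly $V_E\le\omega_E(\varepsilon)$. Let $x\in WS$ and $z\in A$ satisfy $Cz\le Cx$, $Cz\ne Cx$. Then $x$ is optimal for a weight with a zero coordinate, so it is a weak solution to one of the $k$ smaller problems. Hence $g_\lambda(x)\le\varepsilon$ for some $\lambda\in W'$. This proves $\omega_E(0)\le V_E$. By (1), accepting exactly when $V_E<\eta$ is a stability test for $E$.

(ii) For $E$ and $k=2$ the exponent is zero and there is nothing to prove. Otherwise, given $\Phi$, use $(P_\Phi)$ with $p=k-1$ for $S$, and $(Q_\Phi)$ with $p=k-2$ for $E$. Take

$$s=\theta\gamma,\qquad \eta=\frac{\delta}{4D},\qquad \varepsilon=\frac{s\eta}{7Dn}.$$

If $\Phi$ is satisfiable, Proposition 4.1(ii) gives $j_\Gamma\ge\eta$. If it is not, Proposition 4.1(i) and the inequality $\omega_E\le n\,\omega_S$ give $\omega_\Gamma(\varepsilon)\le3\eta/7<\eta/2$. So a stability test decides satisfiability. By (1), so does any number between $\omega_S(\varepsilon)$ and $2\omega_S(\varepsilon)$ for $(P_\Phi)$.

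The input length is polynomial in $N$ and $M$. Since $s\ge4^{-q}/(128q^2M)$ and $\delta\ge1/(8N)$,

$$\varepsilon^{-1}\le4^q\operatorname{poly}(N,M)=2^{(2+o(1))N/p}\operatorname{poly}(N,M).$$

An algorithm with exponent $a<p/2$ would therefore decide satisfiability in time $2^{(2a/p+o(1))N}\operatorname{poly}(N,M)$. Since $2a/p<1$, this contradicts SETH. ■

## References

[1] E. Bednarczuk, On sharp minima in vector optimization with applications to multicriteria linear problems, Research Report RB/48/2006, Systems Research Institute, Polish Academy of Sciences, Warsaw, 2006

[2] E.M. Bronshtein, L.D. Ivanov, The approximation of convex sets by polyhedra, Siberian Math. J., vol.16(1975), 852-853

[3] M.J. Cánovas, D. Klatte, M.A. López, J. Parra, Metric regularity in convex semi-infinite optimization under canonical perturbations, SIAM J. Optim., vol.18(2007), 717-732

[4] M.J. Cánovas, M.A. López, B.S. Mordukhovich, J. Parra, Subdifferentials and stability analysis of feasible set and Pareto front mappings in linear multiobjective optimization, arXiv:1907.09985

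[5] R. Chandrasekaran, S.N. Kabadi, K.G. Murty, Some NP-complete problems in linear programming, Oper. Res. Lett., vol.1(1982), 101-104

[6] S. Deng, X.Q. Yang, Weak sharp minima in multicriteria linear programming, SIAM J. Optim., vol.15(2004), 456-460

[7] Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, ACM Trans. Algorithms, vol.15(2019), article 5

[8] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory, vol.10(1974), 227-236

[9] V.A. Emelichev, E. Girlich, Yu.V. Nikulin, D.P. Podkopaev, Stability and regularization of vector problems of integer linear programming, Optimization, vol.51(2002), 645-676

[10] J. Fliege, B.F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res., vol.51(2000), 479-494

[11] M.P. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584

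[12] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards, vol.49(1952), 263-265

[13] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, J. Comput. System Sci., vol.62(2001), 367-375

[14] H. Isermann, Proper efficiency and the linear vector maximum problem, Oper. Res., vol.22(1974), 189-191

[15] B. Jiménez, Strict efficiency in vector optimization, J. Math. Anal. Appl., vol.265(2002), 264-284

[16] M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys., vol.20(1980), 223-228

[17] X. Li, K. Liu, K. You, APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs, arXiv:2606.03862

[18] T. Matsui, NP-hardness of linear multiplicative programming and related problems, J. Global Optim., vol.9(1996), 113-119

[19] S.M. Robinson, A characterization of stability in linear programming, Oper. Res., vol.25(1977), 435-447

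[20] Y. Sawaragi, H. Nakayama, T. Tanino, Theory of Multiobjective Optimization, Academic Press, 1985

[21] N. Sugishita, M. Carvalho, Complexity of bilevel linear programming with a single upper-level variable, preprint, 2025

[22] D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks, vol.94(2017), 103-114
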